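\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.3in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nmax}[1]{\|#1\|_{\max}}
\newcommand{\nrow}[1]{\|#1\|_{\mathrm{row}}}

\title{Squaring asymptotically restores positive definiteness\\ in sparse thresholded matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Setting the small entries of a correlation matrix to zero can destroy positive definiteness, and the elementary bound on the damage grows with the dimension. We study this operation in arbitrary dimension, for matrices in which at most $\Delta$ entries per row exceed the level $\epsilon$ in modulus. Let $\kappa=\log\Delta/\log(1/\epsilon)$. We prove a Schur product theorem for thresholded matrices. It shows that the entrywise square of the thresholded matrix has no eigenvalue below $-C\Delta\kappa^2$, and is entrywise within $C\kappa^2$ of a positive definite correlation matrix having the prescribed zeros. Here $C$ is an absolute constant. The entrywise maps that asymptotically restore positivity, for every fixed $\Delta$ as $\epsilon\to0$, are exactly the series $\sum_{k\ge2}c_kx^k$ with $c_k\ge0$ and $\sum c_k\le1$. For general $\Delta$ and $\epsilon$, the $k$-th power ($k\geq2$) can be approximated to within $C(\kappa/k)^2$. Conversely, every procedure that returns a correlation matrix with the prescribed zeros must, on some input, reduce a given correlation $\rho>\epsilon$ to at most $4\rho^{\kappa/2}$. Finally, we characterize the families of zero patterns for which no power is needed as $\epsilon\to0$. Their components are either nearly complete, or have bounded degree and satisfy Yu's property~A.
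\end{abstract}

\noindent{\small{\em AMS subject classification\/}: Primary: 15B48, Secondary: 05C50, 26A48, 62H12}

\section{Introduction}

Large correlation matrices are routinely simplified by discarding the entries whose modulus is at most some level $\epsilon$. The operation is cheap, its output is sparse, and it has good statistical properties \cite{BL}. In gene co-expression analysis it is also common to raise correlations to a power \cite{ZH}. The output can serve as a correlation matrix only if it is still positive semidefinite, and most applications need it to be positive definite (p.d.). One would therefore like a guarantee of positivity that does not deteriorate with the dimension.

The known results on this question are mostly negative. Guillot and Rajaratnam \cite{GR1} proved that keeping only the entries indexed by a graph preserves all p.d.\ matrices exactly when the components of the graph are complete. They later showed \cite{GR2}, in the spirit of the theorems of Schoenberg \cite{Sch} and Rudin \cite{Ru}, that a function which preserves positivity in all dimensions when applied off the diagonal is a power series with nonnegative coefficients. Unless it is zero, such a function cannot vanish on an interval. Damase and Pascoe \cite{DP} recently showed that a positivity preserving thresholding function for correlation matrices of rank $r$ has linear Gegenbauer coefficient $O(1/r)$. The positive results in \cite{GR1,GR2,GKR} concern inputs that are already sparse, diagonally dominant, or well conditioned.

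In this paper we assume only that the \emph{output} is sparse, which is the purpose of thresholding. The input may be dense, nearly singular, and of any order. We show that positivity can then be recovered up to an error that does not depend on the dimension, and we determine what has to be given up in exchange.

For a small illustration, take $\epsilon=0.3$ and consider
\[
A=\begin{pmatrix}1&0.8&0.8\\0.8&1&0.3\\0.8&0.3&1\end{pmatrix},\quad
A_\epsilon=\begin{pmatrix}1&0.8&0.8\\0.8&1&0\\0.8&0&1\end{pmatrix},\quad
A_\epsilon^{\circ2}=\begin{pmatrix}1&0.64&0.64\\0.64&1&0\\0.64&0&1\end{pmatrix}.
\]
The matrix $A$ is p.d., its thresholded version $A_\epsilon$ is not, and the entrywise square $A_\epsilon^{\circ2}$ is p.d.\ again. For an $n\times n$ correlation matrix, the theorems of Schur and Gershgorin give $\lambda_{\min}(A_\epsilon^{\circ k})\ge-n\epsilon^k$. This suggests that the exponent must grow like $\log n$. We shall see that it need not depend on $n$ at all.

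Throughout, $\Delta\ge2$ is an integer, $0<\epsilon<1$, and
\[
\kappa=\frac{\log\Delta}{\log(1/\epsilon)}.
\]
The letter $C$ denotes absolute constants. Let $\cC(\Delta,\epsilon)$ be the set of correlation matrices, \emph{of all orders}, having at most $\Delta$ entries of modulus greater than $\epsilon$ in each row, the diagonal included. Let $G_\epsilon(A)$ be the graph whose edges are the pairs $i\ne j$ with $|a_{ij}|>\epsilon$. For a function $f$ with $f(0)=0$, let $f_\epsilon[A]$ be the result of applying $f$ to the off-diagonal entries of $A_\epsilon$. Our main result is an analogue of Schoenberg's theorem for thresholded matrices.

\begin{theorem}\label{th:main}
Let $f:(-1,1)\to\mathbb R$ satisfy $f(0)=0$. The following are equivalent:
\begin{enumerate}
\item For every $\Delta$, every $\delta>0$ and all sufficiently small $\epsilon$, the matrix $f_\epsilon[A]+\delta I$ is p.d.\ for every p.d.\ $A\in\cC(\Delta,\epsilon)$.
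\item For every $\Delta$, every $\delta>0$, all sufficiently small $\epsilon$ and every p.d.\ $A\in\cC(\Delta,\epsilon)$, some p.d.\ matrix with zeros according to $G_\epsilon(A)$ is entrywise within $\delta$ of $f_\epsilon[A]$.
\item $f(x)=\sum_{k\ge2}c_kx^k$, where $c_k\ge0$ and $\sum_kc_k\le1$.
\end{enumerate}
If (3) holds, then the conclusion of (1) holds whenever $\delta\ge C\Delta\kappa^2$, and that of (2) holds whenever $\delta\ge C\kappa^2$.
\end{theorem}

The linear term is thus the only obstruction. Thresholding by itself can leave a matrix far from every p.d.\ matrix with the required zeros, however small $\epsilon$ is. Squaring removes this defect as soon as $\Delta=\epsilon^{-o(1)}$.

Denser outputs require higher powers. The next result identifies the order of the exponent. Its second part applies to all procedures, entrywise or not.

\begin{theorem}\label{th:power}
Let $k\ge2$ be an integer.
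\begin{enumerate}
\item For every $A\in\cC(\Delta,\epsilon)$, some p.d.\ correlation matrix with zeros according to $G_\epsilon(A)$ is entrywise within $C(\kappa/k)^2$ of $A_\epsilon^{\circ k}$.
\item For every $\rho\in(\epsilon,1)$ there is a p.d.\ $A\in\cC(\Delta,\epsilon)$ with the following property. For every correlation matrix $M$ with zeros according to $G_\epsilon(A)$, there is a pair $(i,j)$ such that
\[
a_{ij}=\rho\qquad\text{and}\qquad m_{ij}\le4\rho^{\kappa/2}.
\]
\item For every $A\in\cC(\Delta,\epsilon)$,
\[
\lambda_{\min}(A_\epsilon^{\circ k})\ge-4\Delta^2e^{-(1-\epsilon)^2k/96}.
\]
\end{enumerate}
\end{theorem}

At a fixed level, part (3) gives an explicit rule that always returns a p.d.\ matrix: threshold, raise to a power of order $\log\Delta$, and shrink by a small fixed amount toward the identity. By part (2), the order $\log\Delta$ cannot be improved. Our constants are large, and we do not determine the exact behavior when $k$ is comparable to $\kappa$.

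We also determine when no power is needed. Theorem \ref{th:graphs} is the asymptotic counterpart of the main theorem of \cite{GR1} when only small entries are deleted. Complete components are replaced by nearly complete ones, and one new class appears: the bounded degree families with Yu's property~A \cite{Yu}.

Two earlier ideas guided this work. The first is Godement's theorem \cite{Go} that two square-summable positive definite functions on a discrete group have a nonnegative inner product. Theorem \ref{th:schur} can be viewed as a quantitative version for arbitrary graphs. The second is the notion of a \emph{ghost} in coarse geometry, an operator whose entries tend to zero at infinity but which need not be compact. Roe and Willett \cite{RW} showed that noncompact ghosts exist exactly when property~A fails; see also Sako \cite{Sa}. Proposition \ref{prop:linear} and the bounded degree part of Theorem \ref{th:graphs} adapt such constructions to correlation matrices.

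Section \ref{sec:prelim} fixes notation and states the results that we quote. Section \ref{sec:products} proves the Schur product theorem for thresholded matrices and deduces Theorem \ref{th:main}. Section \ref{sec:level} completes the proof of Theorem \ref{th:power}. Section \ref{sec:graphs} treats families of graphs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graph theory}

Graphs are finite and simple. We write $i\sim j$ if $i$ and $j$ are adjacent, and $i\simeq j$ if they are adjacent or equal. Let $N[i]=\{j:j\simeq i\}$. A \emph{non-neighbor} of $i$ is a vertex outside $N[i]$. A graph is \emph{$\Delta$-sparse} if $|N[i]|\le\Delta$ for all $i$.

\begin{theorem}[Marcus, Spielman and Srivastava \cite{MSS}]\label{th:MSS}
For every $d\ge3$ there are arbitrarily large $d$-regular bipartite graphs whose adjacency eigenvalues, apart from the simple eigenvalues $\pm d$, have modulus at most $2\sqrt{d-1}$.
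\end{theorem}

Property A is used only in Section \ref{sec:graphs}. We take the following form as its definition; see \cite{El} for the equivalence with Yu's.

\begin{definition}
A family of graphs of uniformly bounded degree has \emph{property A} if for every $\eta>0$ there is a $K$ such that every member has a random set of vertices $Y$ with two properties: each vertex lies in $Y$ with probability at most $\eta$, and deleting $Y$ always leaves components with at most $K$ vertices.
\end{definition}

\begin{theorem}[Elek \cite{El}, building on \cite{RWZ}]\label{th:Elek}
Consider a family of graphs of uniformly bounded degree. Suppose that for every $\eta>0$ there is a $K$ such that every nonempty induced subgraph $H$ of a member contains a nonempty set $U$ of at most $K$ vertices, with at most $\eta|U|$ edges of $H$ leaving $U$. Then the family has property A.
\end{theorem}

\subsection{Linear algebra}

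Matrices are real and symmetric. We write $A>0$ if $A$ is p.d., and $A\ge B$ if $A-B$ is positive semidefinite. A \emph{correlation matrix} is a matrix $A\ge0$ with unit diagonal. The Hadamard (entrywise) product is $A\circ B$, and $A^{\circ k}=(a_{ij}^k)$. By the Schur product theorem, $A\circ B\ge0$ if $A,B\ge0$.

For a graph $G$, the matrix $A_G$ has entries $a_{ij}$ if $i\simeq j$ and $0$ otherwise. We say that $M$ has \emph{zeros according to $G$} if $M=M_G$. Thus $A_\epsilon=A_G$ for $G=G_\epsilon(A)$. Let $\cC(G,\epsilon)$ be the set of correlation matrices with $|a_{ij}|\le\epsilon$ whenever $i\not\simeq j$.

Besides the operator norm $\|X\|$ we use
\[
\nmax X=\max_{i,j}|x_{ij}|,\qquad \nrow X=\max_i\sum_j|x_{ij}|.
\]
The last norm is submultiplicative, and $\|X\|\le\nrow X$.

\begin{definition}
A matrix $X$ is \emph{$\epsilon$-positive} if $\nmax{X-P}\le\epsilon$ for some $P\ge0$.
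\end{definition}

This property passes to principal submatrices, and $A_G$ has it for every $A\in\cC(G,\epsilon)$. If $X$ is $\epsilon$-positive, then for every vector $y$ and every $Z\ge0$,
\begin{equation}\label{eq:basic}
y^tXy\ge-\epsilon\|y\|_1^2,\qquad X\circ Z\ge-\epsilon\nrow Z\,I .
\end{equation}
Both inequalities follow by writing $X=P+(X-P)$.

\begin{theorem}[Schoenberg \cite{Sch}, Rudin \cite{Ru}]\label{th:Rudin}
Let $f:(-1,1)\to\mathbb R$. Suppose $(f(b_{ij}))\ge0$ for every $B\ge0$, of any order, with entries in $(-1,1)$. Then $f(x)=\sum_{k\ge0}c_kx^k$ with all $c_k\ge0$.
\end{theorem}

\section{Thresholding of Hadamard products}\label{sec:products}

The following result is the core of the paper.

\begin{theorem}\label{th:schur}
Let $G$ be $\Delta$-sparse and let $A,B\in\cC(G,\epsilon)$. Then:
\begin{enumerate}
\item $A_G\circ B_G\ge-C\Delta\kappa^2I$;
\item there is a p.d.\ correlation matrix $M=M_G$ with $\nmax{M-A_G\circ B_G}\le C\kappa^2$.
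\end{enumerate}
\end{theorem}

Both parts rest on one lemma. After a small shift, we split one factor into a positive semidefinite matrix with controlled row sums and a matrix with small entries. The first piece is handled by \eqref{eq:basic}. The second may have large norm, but its Hadamard product with a sparse matrix does not.

\begin{lemma}\label{lem:key}
Let $X$ and $T$ be $\epsilon$-positive matrices of the same order. Assume that $\nrow{X^j}\le\epsilon^{-1/4}$ for all $j\ge0$, that $\nrow T\le\Delta$, and that $t_{ii}\le1$ for all $i$. Then
\[
X\circ T\ge-C_0\kappa^2I,\qquad C_0=10^5 .
\]
\end{lemma}

\begin{proof}
The powers of $X$ are bounded, so its spectrum lies in $[-1,1]$. Write $T=P+E$ with $P\ge0$ and $\nmax E\le\epsilon$. Since $(X+I)\circ P\ge0$, $p_{ii}\le2$ and $\|X\circ E\|\le\epsilon^{3/4}$, we have $X\circ T\ge-3I$. This proves the lemma if $\kappa\ge1/128$.

Assume now that $\kappa<1/128$. Then $L=\log(1/\epsilon)>32$, and we can fix an odd integer $m$ with $L/16\le m\le L/8$. For a polynomial $q$, let $|q|_1$ be the sum of the moduli of its coefficients. By hypothesis,
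\begin{equation}\label{eq:poly}
\nrow{q(X)}\le e^{L/4}|q|_1 .
\end{equation}

\emph{Step 1: the polynomials.} Let
\[
p(x)=\prod_{j=1}^{(m-1)/2}\Big(1-\frac{x}{\sin^2(j\pi/m)}\Big).
\]
The classical factorization of $\sin m\theta$ gives
\[
p(\sin^2\theta)=\frac{\sin m\theta}{m\sin\theta},\qquad
p(-\sinh^2\phi)=\frac{\sinh m\phi}{m\sinh\phi}.
\]
The coefficients of $p$ alternate in sign, so $|p|_1=p(-1)\le e^m$. Put $v=p^2$ and $u(x)=m^2x\,v(x)$. On $[0,1]$ both $u$ and $v$ take values in $[0,1]$. On $[-1,0]$ we have $u\le0$, and $v$ decreases to $v(0)=1$.

Let $\phi=4(\log\Delta)/m$, so that $\phi\le64\kappa\le1/2$, and let $\delta=\sinh^2\phi$. Then
\begin{equation}\label{eq:delta}
m^{-2}\le\phi^2\le\delta\le2\phi^2\le8192\,\kappa^2\le\tfrac12 .
\end{equation}
Since $\sinh t\ge t\cosh(t/2)$ for $t\ge0$, we also have
\[
v(-\delta)\ge\tfrac12\cosh^2(2\log\Delta)\ge\Delta^4/8\ge\Delta .
\]
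Define
\[
h(x)=(x+\delta)v(x),\qquad \sigma(x)=(x+\delta)\Big(1-\frac{v(x)}{v(-\delta)}\Big),
\]
so that
\begin{equation}\label{eq:split}
X=\sigma(X)+\frac{h(X)}{v(-\delta)}-\delta I .
\end{equation}

\emph{Step 2: the positive piece.} The two factors of $\sigma$ are both nonpositive on $[-1,-\delta]$ and both nonnegative on $[-\delta,1]$. Hence $\sigma(X)\ge0$. Also $|\sigma|_1\le4e^{2m}$. We apply \eqref{eq:basic} to $T$ and use \eqref{eq:poly}. Since $4e^{-3L/4+2m}\le4e^{-4m}\le m^{-2}\le\delta$, this gives
\begin{equation}\label{eq:pos}
\sigma(X)\circ T\ge-\delta I .
\end{equation}

\emph{Step 3: the piece with small entries.} For $-m^{-2}\le x\le1$ we have $v(x)\le v(-m^{-2})\le\sinh^21<2$. For $x\le-m^{-2}$ we have $v(x)\le|u(x)|$. Thus $v\le2+|u|$ on $[-1,1]$. Moreover $|u|\le2-u$ there, because $u\le1$. It follows that
\begin{equation}\label{eq:h}
|h|\le m^{-2}|u|+\delta(2+|u|)\le\delta(6-2u)\qquad\text{on }[-1,1].
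\end{equation}
Let $y$ be the $i$-th column of $p(X)$. By \eqref{eq:basic} applied to $X$, and by \eqref{eq:poly},
\[
u(X)_{ii}=m^2y^tXy\ge-m^2e^{-L}\,e^{L/2+2m}\ge-m^2e^{-2m}\ge-1 .
\]
So by \eqref{eq:h}, the matrix $|h|(X)$, defined by the spectral theorem, has diagonal entries at most $8\delta$. The Cauchy--Schwarz inequality in an eigenbasis of $X$ gives
\[
|h(X)_{ij}|\le\big(|h|(X)_{ii}\,|h|(X)_{jj}\big)^{1/2}\le8\delta .
\]
Therefore $\|h(X)\circ T\|\le8\delta\nrow T\le8\delta\,v(-\delta)$.

Combining this with \eqref{eq:split}, \eqref{eq:pos} and $I\circ T\le I$, we obtain $X\circ T\ge-10\delta I$. The lemma follows from \eqref{eq:delta}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:schur}]
For (1), apply Lemma \ref{lem:key} to $X=A_G/\Delta$ and $T=B_G$.

For (2), we use duality to remove the factor $\Delta$. We work in the space of matrices with zeros according to $G$, with the trace inner product. The cone $\{W_G:W\ge0\}$ is closed, since the diagonal of $W\ge0$ bounds its other entries. Its dual is $\{M=M_G:M\ge0\}$, so each cone is the dual of the other. By the Hahn--Banach theorem, the distance in $\nmax\cdot$ from $A_G\circ B_G$ to the second cone equals
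\begin{equation}\label{eq:dual}
\sup\Big\{-\sum_{i\simeq j}w_{ij}a_{ij}b_{ij}\ :\ W\ge0,\ \sum_{i\simeq j}|w_{ij}|\le1\Big\},
\end{equation}
where the sums run over ordered pairs.

Fix such a $W$ and put $d_i=\sum_{j\in N[i]}|w_{ij}|$, so that $\sum_id_i\le1$. If $d_i=0$, then row $i$ of $W$ vanishes and we discard that index. Define
\[
y_{ij}=\frac{w_{ij}a_{ij}}{\sqrt{d_id_j}} .
\]
Then $Y\ge0$. Since $|w_{ij}|\le\sqrt{w_{ii}w_{jj}}\le\sqrt{d_id_j}$, we have $|y_{ij}|\le\epsilon$ for $i\not\simeq j$. Hence $Y_G$ is $\epsilon$-positive.

Let $\ell=\frac12\log(1/\epsilon)$, and let $U$ be a set of indices on which $\log d_i$ ranges within an interval of length $\ell$. Let $X$ and $T$ be the principal submatrices of $Y_G$ and $B_G$ on $U$. We have $\sum_j|x_{ij}|\sqrt{d_j}\le\sqrt{d_i}$, and by induction the same inequality holds for every power of $X$. Thus $\nrow{X^r}\le e^{\ell/2}=\epsilon^{-1/4}$ for all $r$, and Lemma \ref{lem:key} applies. Evaluating $X\circ T$ at the vector $(\sqrt{d_i}\,\xi_i)$, we get
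\begin{equation}\label{eq:window}
\sum_{i\simeq j}w_{ij}a_{ij}b_{ij}\,\xi_i\xi_j\ge-C_0\kappa^2\sum_id_i\xi_i^2
\end{equation}
for every $\xi$ supported on such a set $U$.

We now average over $U$, as in the IMS localization formula \cite{CFKS}. Let $\psi(s)=\sqrt{2/\ell}\,\sin(\pi s/\ell)$ on $[0,\ell]$, and $\psi=0$ elsewhere. Then $\int\psi^2=1$ and $\int\psi'^2=\pi^2/\ell^2$. Take $\xi_i=\psi(s-\log d_i)$ in \eqref{eq:window} and integrate over $s$. This gives
\begin{equation}\label{eq:avg}
\sum_{i\simeq j}w_{ij}a_{ij}b_{ij}\,\theta_{ij}\ge-C_0\kappa^2,
\end{equation}
where $\theta_{ij}=\int\psi(s-\log d_i)\psi(s-\log d_j)\,ds$. With $\tau_{ij}=\log(d_i/d_j)$,
\[
0\le1-\theta_{ij}=\frac12\int\big(\psi(s-\tau_{ij})-\psi(s)\big)^2ds\le\frac{\pi^2\tau_{ij}^2}{2\ell^2}.
\]
If $i\simeq j$ and $\tau_{ij}>2\log\Delta$, then
\[
|w_{ij}|\tau_{ij}^2\le d_j\tau_{ij}^2=d_i\,\tau_{ij}^2e^{-\tau_{ij}}\le3d_i/\Delta,
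\]
because $t^2e^{-t/2}\le3$ for $t\geq0$. Each $i$ has at most $\Delta$ such $j$, and the pairs with $\tau_{ij}<-2\log\Delta$ are symmetric to these. Hence
\[
\sum_{i\simeq j}|w_{ij}|\tau_{ij}^2\le4\log^2\Delta+6\le17\log^2\Delta .
\]
Replacing $\theta_{ij}$ by $1$ in \eqref{eq:avg} therefore changes the sum by at most $34\pi^2\kappa^2$. So \eqref{eq:dual} is at most $\eta=(C_0+340)\kappa^2$.

We have shown that some $M'=M'_G\ge0$ satisfies $\nmax{M'-A_G\circ B_G}\le\eta$. The diagonal entries of $M'/(1+2\eta)$ are less than $1$. Raising them to $1$ gives a p.d.\ correlation matrix $M=M_G$ within $3\eta$ of $A_G\circ B_G$.
\end{proof}

\begin{corollary}\label{cor:powers}
Let $A\in\cC(\Delta,\epsilon)$ and $k\ge2$. Then $A_\epsilon^{\circ k}\ge-C\Delta(\kappa/k)^2I$. Moreover, part (1) of Theorem \ref{th:power} holds.
\end{corollary}

\begin{proof}
Apply Theorem \ref{th:schur} to $A^{\circ\lfloor k/2\rfloor}$ and $A^{\circ\lceil k/2\rceil}$, with the graph $G_\epsilon(A)$ and the level $\epsilon^{\lfloor k/2\rfloor}$. This replaces $\kappa$ by $\kappa/\lfloor k/2\rfloor\le3\kappa/k$.
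\end{proof}

The next result shows that the corollary fails for $k=1$. At any small level, every procedure is forced to reduce some correlations to the order of their squares.

\begin{proposition}\label{prop:linear}
Let $d\ge3$, $s=1/(3\sqrt d)$ and $0<\epsilon<s$. There is a p.d.\ $A\in\cC(d+1,\epsilon)$ whose entries equal $s$ on all edges of $G=G_\epsilon(A)$, and such that every $M=M_G\ge0$ satisfies
\[
\min_{i\sim j}m_{ij}\le9s^2\max_im_{ii}.
\]
\end{proposition}

\begin{proof}
Let $G$ be a graph on $n$ vertices given by Theorem \ref{th:MSS}. Let $H$ be its adjacency matrix, and let $\chi\in\{\pm1\}^n$ indicate the bipartition, so that $H\chi=-d\chi$. Put
\[
A=I+s\Big(H+\frac dn\chi\chi^t\Big)+\frac{sd}{n}(H-I).
\]
The entries of $A$ are $1$ on the diagonal, $s$ on the edges, and $\pm sd/n$ elsewhere. The middle term is at least $-\frac23I$, and the last term has norm at most $sd(d+1)/n$. So for large $n$ we have $A>0$ and $G_\epsilon(A)=G$. If $M=M_G\ge0$, then
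\[
0\le\chi^tM\chi\le n\max_im_{ii}-nd\min_{i\sim j}m_{ij},
\]
and $1/d=9s^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
(3) $\Rightarrow$ (1). We have
\[
f_\epsilon[A]=\sum_{k\ge2}c_kA_\epsilon^{\circ k}+\Big(1-\sum_{k\ge2}c_k\Big)I .
\]
Both quantitative assertions follow from Corollary \ref{cor:powers} by taking convex combinations. Since $\kappa\to0$ when $\Delta$ is fixed and $\epsilon\to0$, (1) follows.

(1) $\Rightarrow$ (2). Take the matrix $f_\epsilon[A]+\delta I$.

(2) $\Rightarrow$ (3). Let $A$ be any p.d.\ correlation matrix of order $n\geq2$, and let $f^*[A]$ be the result of applying $f$ off its diagonal. Then $A\in\cC(n,\epsilon)$ for every $\epsilon$, and $f_\epsilon[A]=f^*[A]$ for small $\epsilon$. By (2), $f^*[A]$ is a limit of p.d.\ matrices, so $f^*[A]\ge0$.

Now let $B\ge0$ have entries in $(-1,1)$, and let $\mathbf 1\in\mathbb R^r$ be the all-ones vector. Raising the diagonal of $B\otimes\mathbf 1\mathbf 1^t$ to $1$ gives a p.d.\ correlation matrix $A$. Evaluating $f^*[A]$ at $x\otimes\mathbf 1/r$ yields
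\[
\sum_{i,j}f(b_{ij})x_ix_j+\frac1r\sum_i\big(1-f(b_{ii})\big)x_i^2\ge0 .
\]
Letting $r\to\infty$ shows that $(f(b_{ij}))\ge0$. By Theorem \ref{th:Rudin}, $f(x)=\sum_kc_kx^k$ with $c_k\ge0$. Here $c_0=f(0)=0$. The case $n=2$ gives $f\le1$, so $\sum_kc_k\le1$.

Finally, apply (2) with $\Delta=d+1$ to the matrices of Proposition \ref{prop:linear}. We get $f(s)-\delta\le9s^2(1+\delta)$ for every $\delta>0$, where $s=1/(3\sqrt d)$. Hence $c_1s\le f(s)\le9s^2$. Letting $d\to\infty$ gives $c_1=0$.
\end{proof}

\noindent{\it Remarks:}
\begin{enumerate}
\item The matrix $M$ of Theorem \ref{th:schur} can be found by semidefinite programming, since $M'$ is a nearest point in a linear section of the positive semidefinite cone.
\item Some error term is unavoidable. Let $A$ be the Gram matrix of the planar unit vectors at angles $0$, $\pi/4$, $\arccos\epsilon$ and $3\pi/4$, with $\epsilon$ small. The affine dependence among the four points of the circle at twice these angles gives a null vector $x$ of $A^{\circ2}$ with alternating signs. Then $x^tA_\epsilon^{\circ2}x=-2\epsilon^2x_1x_3<0$.
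\end{enumerate}

\section{Thresholding at a given level}\label{sec:level}

We first show that an exponent of order $\kappa$ is necessary. The argument uses hypercontractivity on the discrete cube, as does the lower bound of Motwani, Naor and Panigrahy \cite{MNP} for locality sensitive hashing.

\begin{proof}[Proof of Theorem \ref{th:power}(2)]
If $\rho^{-\kappa}\le16$, then $4\rho^{\kappa/2}\ge1$, and the $2\times2$ correlation matrix with entry $\rho$ suffices. Assume $\rho^{-\kappa}>16$. Let $R\ge1$ be the largest integer with $\rho^R>\epsilon$, and put $d=\lfloor R\rho^{-\kappa}/e\rfloor$. Then $d\ge R\rho^{-\kappa}/4\ge R$.

Let $A$ be the $d$-th Kronecker power of $\left(\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right)$. This is a p.d.\ correlation matrix indexed by $\{0,1\}^d$, with entries $\rho^{|x-y|}$, where $|x-y|$ is the Hamming distance. In each row, the number of entries exceeding $\epsilon$ is
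\[
\sum_{j\le R}\binom dj\le\Big(\frac{ed}{R}\Big)^R\le\rho^{-\kappa R}\le\epsilon^{-\kappa}=\Delta .
\]
So $A\in\cC(\Delta,\epsilon)$.

Let $M$ be a correlation matrix with $m_{xy}=0$ for $|x-y|>R$. Let $\beta$ be the average of $m_{xy}$ over the pairs with $|x-y|=1$. For $z\in\{\pm1\}^d$ write $z^x=\prod_iz_i^{x_i}$, and define
\[
q(z)=2^{-d}\sum_{x,y}m_{xy}\,z^xz^y .
\]
Then $q\ge0$, and $q$ is a multilinear polynomial of degree at most $R$. For uniformly distributed $z$ we have $\E q=1$ and $\E[q\sum_iz_i]=d\beta$. Every polynomial of degree at most $R$ on the cube satisfies $(\E q^2)^{1/2}\le e^R\,\E|q|$ \cite[Theorem 9.22]{OD}. By Jensen's inequality for the density $q$, and then the Cauchy--Schwarz inequality,
\[
e^{td\beta}\le\E\big[q\,e^{t\sum_iz_i}\big]\le e^R(\cosh2t)^{d/2}\le e^{R+dt^2}\qquad(t\in\mathbb R).
\]
Taking $t=\beta/2$ gives $\beta\le2\sqrt{R/d}\le4\rho^{\kappa/2}$. Some pair at distance one has $m_{xy}\le\beta$, and for this pair $a_{xy}=\rho$.
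\end{proof}

At a fixed level, the eigenvalue bound of Corollary \ref{cor:powers} is useful only for $k$ larger than $\sqrt\Delta$. A different argument reduces this to order $\log\Delta$. We approximate $A_\epsilon^{\circ k}$ by an average of positive semidefinite matrices supported on disjoint complete subgraphs, which are the patterns singled out in \cite{GR1}. The subgraphs are selected by Gaussian rounding, a device familiar from \cite{KMS}.

\begin{proof}[Proof of Theorem \ref{th:power}(3)]
Let $G=G_\epsilon(A)$, and write $a_{ij}=v_i^tv_j$ with unit vectors $v_i\in\mathbb R^n$. Let $g$ be a standard complex Gaussian vector in $\mathbb C^n$. Put $g_i=v_i^tg$ and $w_i=g_i^k/\sqrt{k!}$. By Wick's formula, $\E\,w_i\overline{w_j}=a_{ij}^k$. Set
\[
\eta=\frac{1-\epsilon}{3+\epsilon},\qquad S=\{i:|g_i|^2>(1-\eta)k\}.
\]
Let $\mathcal K$ be the collection of those components of the subgraph induced by $S$ that are complete, and let $S'$ be their union. Define
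\[
m_{ij}=\operatorname{Re}\,\E\sum_{K\in\mathcal K}w_i\overline{w_j}\,1_{\{i,j\in K\}} .
\]
Then $M\ge0$ and $M=M_G$. If $i\simeq j$, then $i$ and $j$ lie in a common member of $\mathcal K$ exactly when both lie in $S'$. Let $\mathbb P_i$ be the probability measure with density $|w_i|^2$ with respect to the law of $g$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:entry}
|m_{ij}-a_{ij}^k|\le\mathbb P_i(i\notin S')^{1/2}+\mathbb P_j(j\notin S')^{1/2}\qquad(i\simeq j).
\end{equation}

Let $\Gamma_r$ denote a Gamma variable of shape $r$ and scale $1$. Under $\mathbb P_i$, the variable $|g_i|^2$ has the law of $\Gamma_{k+1}$. The part of $g$ orthogonal to $v_i$ remains standard and independent of $g_i$. Since $\eta\le1/3$, Chernoff's bound gives
\[
\mathbb P\big(\Gamma_{k+1}\le(1-\eta)k\big)\le e^{-k\eta^2/3},
\]
\[
\mathbb P\big(\Gamma_{k+3}\ge(1+\eta)k\big)\le(1+\eta)^{k+3}e^{-k\eta}\le\tfrac{64}{27}e^{-k\eta^2/3}.
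\]
The first inequality bounds $\mathbb P_i(i\notin S)$.

Suppose $i\in S\setminus S'$. Then the component of $i$ contains distinct nonadjacent vertices $j,l$ of one of two kinds: either $j=i$ and $l$ is at distance two from $i$, or both are neighbors of $i$. There are at most $\frac32(\Delta-1)(\Delta-2)$ such pairs in $G$. Fix one, and let $Q$ be the orthogonal projection onto the complex span of $v_i,v_j,v_l$. Since $|a_{jl}|\le\epsilon$, we have $|g_j|^2+|g_l|^2\le(1+\epsilon)\|Qg\|^2$. So $j,l\in S$ implies
\[
\|Qg\|^2\ge\frac{2(1-\eta)}{1+\epsilon}\,k=(1+\eta)k .
\]
Under $\mathbb P_i$, the variable $\|Qg\|^2$ has the law of $\Gamma_{k+r}$ with $r=\operatorname{rank}Q\le3$. A union bound now gives $\mathbb P_i(i\notin S')\le4\Delta^2e^{-k\eta^2/3}$. By \eqref{eq:entry},
\[
\|M-A_\epsilon^{\circ k}\|\le\nrow{M-A_\epsilon^{\circ k}}\le4\Delta^2e^{-k\eta^2/6}.
\]
The result follows because $\eta\ge(1-\epsilon)/4$.
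\end{proof}

To compare the upper and lower bounds, define the worst-case distortion
\[
\mathcal D(k,\Delta,\epsilon)=\sup_{A\in\cC(\Delta,\epsilon)}\ \inf_M\ \nmax{M-A_\epsilon^{\circ k}},
\]
where $M$ ranges over the p.d.\ correlation matrices with zeros according to $G_\epsilon(A)$. Taking $M=I$ shows that $\mathcal D\le1$.

\begin{corollary}\label{cor:sharp}
\begin{enumerate}
\item If $k\ge2$ and $\epsilon\le1/2$, then
\[
e^{-\sqrt{k/\kappa}}-4e^{-\frac12\sqrt{\kappa/k}}\ \le\ \mathcal D(k,\Delta,\epsilon)\ \le\ C(\kappa/k)^2 .
\]
Thus $\mathcal D\to0$ as $k/\kappa\to\infty$, and $\mathcal D\to1$ as $k/\kappa\to0$.
\item Let $0<\delta\le1/2$. The matrix $(1-\delta)A_\epsilon^{\circ k}+\delta I$ is p.d.\ for all $A\in\cC(\Delta,\epsilon)$
\[
\text{if}\quad k\ge\frac{96}{(1-\epsilon)^2}\log\frac{4\Delta^2}{\delta},
\qquad\text{and only if}\quad k\ge\frac{\log(\Delta/64)}{2\log(1/\epsilon)} .
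\]
\end{enumerate}
\end{corollary}

\begin{proof}
(1) The upper bound is Theorem \ref{th:power}(1). If $k\kappa<3$, the lower bound is negative. Otherwise apply Theorem \ref{th:power}(2) with $\rho=e^{-1/\sqrt{k\kappa}}$, which exceeds $1/2$.

(2) Under the first condition, Theorem \ref{th:power}(3) gives $A_\epsilon^{\circ k}\ge-\delta I$. The matrix in question is then at least $\delta^2I$. Conversely, if it is always p.d., Theorem \ref{th:power}(2) gives $\rho^k/2\le4\rho^{\kappa/2}$ for all $\rho\in(\epsilon,1)$. Letting $\rho\to\epsilon$ yields $\epsilon^k\le8\Delta^{-1/2}$.
\end{proof}

\section{Thresholding by a family of graphs}\label{sec:graphs}

It remains to decide for which patterns the entries that are kept can be left unchanged. No bound on the degrees is assumed in this section.

\begin{definition}
A family $\cG$ of graphs is \emph{stable} if for every $\delta>0$ there is an $\epsilon>0$ such that $A_G\ge-\delta I$ for all $G\in\cG$ and all $A\in\cC(G,\epsilon)$.
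\end{definition}

\begin{theorem}\label{th:graphs}
For a family $\cG$ of graphs, the following are equivalent:
\begin{enumerate}
\item $\cG$ is stable.
\item There is an integer $b$ such that in each component of each member of $\cG$, either every vertex has at most $b$ non-neighbors in that component, or every vertex has at most $b$ neighbors. Moreover, the components of the second kind form a family with property A.
\item For every $\eta>0$ there is a $K$ such that each member of $\cG$ has a random partition of its vertices with two properties: every vertex always has at most $K$ non-neighbors in its own block, and the expected number of its neighbors in other blocks is at most $\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(2) $\Rightarrow$ (3). Let each component of the first kind be a single block. In each remaining component, choose the random set $Y$ of property A with parameter $\eta/(2b)$. As blocks, take the single vertices of $Y$ and the components left after deleting $Y$. Each edge is then cut with probability at most $\eta/b$.

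(3) $\Rightarrow$ (1). Let $\theta_{ij}$ be the probability that $i$ and $j$ lie in the same block. Then $\Theta\ge0$, so $A\circ\Theta\ge0$. For $A\in\cC(G,\epsilon)$ we have $\nrow{A_G-A\circ\Theta}\le\eta+K\epsilon$. Choose $\eta$ small, and then $\epsilon$.

(1) $\Rightarrow$ (2). The bound $A_G\ge-\delta I$ passes to induced subgraphs, since a correlation matrix can be extended by an identity block. Choose $\epsilon$ corresponding to $\delta=1/5$. After decreasing it, we may assume that $r=\epsilon^{-2}$ is an integer. Let $G\in\cG$.

\emph{Step 1: if $u\sim v$, then $|N[u]\setminus N[v]|<r$.} Suppose instead that this set contains distinct vertices $w_1,\dots,w_r$. Let $e_0,\dots,e_r$ be orthonormal. Assign the vector $e_0$ to both $u$ and $v$, and the vector $\epsilon e_0+\sqrt{1-\epsilon^2}\,e_i$ to $w_i$. The Gram matrix $A$ lies in $\cC(H,\epsilon)$, where $H$ is the subgraph induced by these vertices. Let $x_u=1$, $x_v=-1$ and $x_{w_i}=-\epsilon/2$. Then $\|x\|^2=9/4$, and
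\[
x^tA_Hx\le-r\epsilon^2+\frac{\epsilon^2}{4}(r+r^2\epsilon^2)=-\frac12 .
\]
So $\lambda_{\min}(A_H)\le-2/9<-1/5$, a contradiction.

\emph{Step 2: the dichotomy holds with $b=4r$.} Suppose a component contains a vertex $u$ with $|N[u]|\ge4r$. By Step 1, a vertex $w$ at distance $t\ge1$ from $u$ satisfies $|N[u]\setminus N[w]|<tr$. For $t=3$ this would force $N[w]$ to meet $N[u]$, which is impossible. Hence the whole component lies within distance two of $u$. A vertex at distance two has at least $|N[u]|/2$ neighbors in $N[u]$, while each vertex of $N[u]$ has fewer than $r$ neighbors outside $N[u]$. So at most $2r$ vertices are at distance two. Every vertex of the component therefore has at most $4r$ non-neighbors in it.

\emph{Step 3: property A.} Suppose that the components of maximum degree at most $b$ do not have property A. By Theorem \ref{th:Elek} there is an $\eta\in(0,1)$ with the following property. For every $K$, one of these components has a nonempty induced subgraph $H$ in which at least $\eta|U|$ edges leave each set $U$ of at most $K$ vertices. Fix a large integer $t$ and take $K=(b+1)^t$. Let $n$ be the order of $H$ and $\Lambda$ its Laplacian.

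Let $x$ be supported on at most $K$ vertices. Summing over the level sets of $(x_i^2)$, as in the proof of Cheeger's inequality, gives
\[
\eta\|x\|^2\le\sum_{\{i,j\}\in E(H)}|x_i^2-x_j^2|\le(x^t\Lambda x)^{1/2}(2b\|x\|^2)^{1/2}.
\]
Put $P=I-\Lambda/(2b)$ and $\gamma=\eta^2/(8b^2)$. Then $0\le P\le I$, and every principal submatrix of $P$ of order at most $K$ has norm at most $1-2\gamma$. Row $i$ of the $t$-th power of $P$ can be computed within the ball of radius $t$ about $i$, which has at most $K$ vertices. Hence the $t$-th power $F$ of $P/(1-\gamma)$ satisfies
\[
\nmax F\le\tau:=\Big(\frac{1-2\gamma}{1-\gamma}\Big)^t .
\]

Let $Z=(1-\gamma)I-P+F$. Then $Z\ge0$, because $1-\gamma-\lambda+(\lambda/(1-\gamma))^t\ge0$ for $\lambda\in[0,1]$. The graph $H$ has no isolated vertex, so $1/2\le p_{ii}\le1-1/(2b)$. For large $t$ it follows that $1/(4b)\le z_{ii}\le1$. Thus $a_{ij}=z_{ij}/\sqrt{z_{ii}z_{jj}}$ defines a matrix $A\in\cC(H,4b\tau)$.

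Take $x_i=\sqrt{z_{ii}}$, so that $\|x\|^2\le n$. The rows of $P$ sum to one, so for large $t$,
\[
\sum_{i\simeq j}a_{ij}x_ix_j=\sum_{i\simeq j}z_{ij}\le-\gamma n+(b+1)\tau n\le-\gamma n/2 .
\]
Therefore $\lambda_{\min}(A_H)\le-\gamma/2$. The level $4b\tau$ tends to zero as $t\to\infty$, while $\gamma$ is fixed. This contradicts stability.
\end{proof}

\noindent{\it Remark:} Planar graphs of uniformly bounded degree have property A \cite{El}, so they form a stable family. The family of all stars is not stable, and neither is any family of bounded degree expanders. In contrast, Theorem \ref{th:schur} shows that after squaring, the corresponding bound holds for every family of bounded degree.

\end{document}
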